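\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\ran}{{\cal R}}
\newcommand{\nul}{{\cal N}}
\newcommand{\real}{{\bf R}}
\newcommand{\T}{{\rm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\rank}{\mathop{\rm rank}}
\newcommand{\fl}{{\rm fl}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}

\begin{document}

\title{Numerical stability of RRGMRES for inconsistent range-symmetric systems
and rank-deficient rectangular least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
If $A\in\real^{n\times n}$ is range-symmetric, both GMRES and the Range Restricted
GMRES (RRGMRES) solve $\min_x\|b-Ax\|_2$ in exact arithmetic. RRGMRES is observed to be
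more accurate. The usual explanation is that its basis lies in $\ran(A)$, but rounding
errors destroy this property.

In this paper, we prove that the computed basis cannot move far from $\ran(A)$ before
the method has converged. Let $\kappa$ be the ratio of the extreme nonzero singular values
of $A$, let $\eps$ be the unit roundoff times a polynomial in the dimensions, and assume
$\eps\kappa\le1/100$. Then RRGMRES with modified Gram--Schmidt and a simple stopping rule
stops at a step $k\le\rank A$, and its error $e=\hat x-A^\dagger b$ satisfies
$\|Ae\|_2+\|e\|_2/\|A^\dagger\|_2=O((k+1)^2\eps\kappa\|b\|_2)$. This holds for every
range-symmetric $A$, normal or not, and every $b$. A bound on $\|Ae\|_2$ follows for the
NR-SSOR right preconditioned RRGMRES, in terms of the spectrum of the preconditioned
matrix. With refinement in the working precision, RRGMRES becomes backward stable, with a
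rank-preserving perturbation, for least squares problems of any shape and rank, provided
that $\eps\kappa$ times a polynomial in the rank and $\ln(1/\eps)$ is at most one.

In contrast, the best iterate of GMRES satisfies $\|Ae\|_2=O(\sqrt{\eps\kappa}\,\|b\|_2)$,
and this order is sharp in the same error model.
\end{abstract}

{\bf Key words.} GMRES; RRGMRES; Singular systems; Range-symmetry; Rounding errors;
Backward stability; NR-SSOR; Least squares problems

\section{Introduction}\label{intro}

Consider the least squares problem
\begin{equation}\label{lstsq}
 \min_{x\in\real^n}\|b-Ax\|,
\end{equation}
where $A\in\real^{n\times n}$ has rank $r\ge1$, $b$ need not belong to the range $\ran(A)$,
and $\|\cdot\|$ is the 2-norm. Let $x_*=A^\dagger b$ be the minimum-norm solution,
$r_*=b-Ax_*$ its residual, and $\sigma$ the smallest nonzero singular value of $A$.

Starting from zero, GMRES \cite{SS} minimizes the residual over
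${\cal K}_k(A,b)={\rm span}\{b,\ldots,A^{k-1}b\}$. Brown and Walker \cite{BW} showed that it
solves (\ref{lstsq}) for every $b$ exactly when $A$ is range-symmetric, i.e.\
$\ran(A)=\ran(A^\T)$. However, they also showed that, if $r_*\neq0$, its Hessenberg matrix
becomes ill-conditioned as the iterates converge.

RRGMRES \cite{CLR} minimizes the residual over ${\cal K}_k(A,Ab)\subseteq\ran(A)$ instead.
For range-symmetric $A$, its Hessenberg matrix satisfies
\begin{equation}\label{exactbd}
 \smin(H_{k+1,k})\ge\sigma
\end{equation}
in exact arithmetic \cite{MR}, \cite[Appendix B]{SH}. On this ground, Sugihara and Hayami
\cite{SH} proposed solving general least squares problems by applying RRGMRES to
$ACA^\T z=b$, with $C$ given by NR-SSOR inner iterations. Their experiments ask how small
the residual can be made.

Inequality (\ref{exactbd}) does not answer this question. Each rounding error adds a
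component outside $\ran(A)$ to the basis, and the Arnoldi recurrence amplifies it.
Arbitrarily small errors can make (\ref{exactbd}) fail completely (section \ref{gmres}),
and RRGMRES is observed to diverge if it is run long enough \cite{SHL}. Thus, the question
is whether the method always converges before this happens, and whether the right moment
to stop can be recognized.

In this paper, we prove that both are true if $A$ is not too ill-conditioned on its range.
We analyze the implementation of \cite{CLR} with modified Gram--Schmidt (MGS), and add only
a stopping rule and an optional output $\hat p_k$.

\medskip\noindent
{\bf Algorithm 1: RRGMRES with a stopping rule}\\[1mm]
$q=Ab$, \ $\beta=\|q\|$, \ $v_1=q/\beta$, \ $\hat\rho_0=\beta$, \ $k=0$\\
While $\hat\rho_k>\tau$ do\\
\hspace*{6mm}$k:=k+1$, \ $q=Av_k$\\
\hspace*{6mm}For $i=1,\ldots,k$: \ $h_{i,k}=(v_i,q)$, \ $q:=q-h_{i,k}v_i$\\
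\hspace*{6mm}$h_{k+1,k}=\|q\|$, \ $v_{k+1}=q/h_{k+1,k}$\\
\hspace*{6mm}$\hat\rho_k=\min_y\|\beta e_1-H_{k+1,k}y\|$\\
End do\\
$\hat x_k=V_k\hat z$, where $\hat z$ minimizes $\|V_{k+1}^\T b-H_{k+1,k}z\|$\\
$\hat p_k=V_k\hat y$, where $\hat y$ minimizes $\|\beta e_1-H_{k+1,k}y\|$
\medskip

Here, $V_k=[v_1,\ldots,v_k]$ and $H_{k+1,k}=[h_{i,j}]$. A basis vector is set to zero if its
normalizing factor vanishes, and $\hat x_0=\hat p_0=0$. The small problems are solved by
Givens rotations, so that $\hat\rho_k$ costs one extra multiplication per step. Note that
$\hat\rho_k$ is not the residual norm of $\hat x_k$. In exact arithmetic it is
$\|A(b-\hat p_k)\|$, the quantity minimized by the RSMAR method \cite{DFW}.

Let $\alpha\ge\|A\|$ be a known bound, $\kappa=\alpha/\sigma$, and $\eps$ the error level of
section \ref{model}. The results are as follows.
\begin{itemize}
\item If $A$ is range-symmetric and $\eps\kappa\le1/100$, Algorithm 1 with
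$\tau=50\eps\alpha\|b\|$ stops at a step $k\le r$. Both $\|A(\hat x_k-x_*)\|$ and
$\sigma\|\hat x_k-x_*\|$ are then $O((k+1)^2\eps\kappa\|b\|)$ (Theorem \ref{main}). The rule
needs neither $r$, $\sigma$, $\|r_*\|$ nor $A^\T$.
\item The bound on $\|A(\hat x-x_*)\|$ carries over to the method of \cite{SH}, with the
preconditioned matrix in place of $A$ in $\kappa$. It does not depend on the scaling of the
columns of $A$ (Theorem \ref{ssor}).
\item With refinement, RRGMRES is backward stable for any rectangular $A$, and the
perturbed matrix has the same rank as $A$. It suffices that $r^2\eps\kappa\ln^2(1/\eps)$ is
below an absolute constant (Theorem \ref{backward}).
\item For range-symmetric $A$ with $\eps\kappa\le1/100$, some GMRES iterate has
$\|A(\hat x_k-x_*)\|=O(\sqrt{\eps\kappa}\,\|b\|)$, and no better order holds in our error
model (Theorems \ref{gmup} and \ref{gmlow}).
\end{itemize}

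Section \ref{model} describes the error model, and section \ref{review} reviews earlier
work. Section \ref{rr} contains the main analysis. We apply it to NR-SSOR preconditioning
in section \ref{nrssor} and to refinement in section \ref{refine}. Section \ref{gmres} treats
GMRES, and section \ref{concl} concludes. Appendix \ref{mgs} verifies the model, and
Appendix \ref{rate} bounds the number of iterations.

\section{EP matrices and the rounding error model}\label{model}

Let $P=AA^\dagger$ be the orthogonal projector onto $\ran(A)$. A range-symmetric matrix is
also called EP. For such a matrix,
\begin{equation}\label{ep}
 PA=AP=A,\qquad Px_*=x_*,\qquad \|Av\|\ge\sigma\|Pv\|\quad\mbox{for all }v .
\end{equation}

We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$, and $O(Y)$ for a
quantity of norm $\lesssim Y$. We use the standard model of floating point arithmetic with
unit roundoff $u$, without underflow or overflow. From now on, $\beta$, $V=V_{k+1}$,
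$H=H_{k+1,k}$ and all quantities with a hat are the computed ones. Let
$(g,\nu)=(Ab,\alpha\|b\|)$ for RRGMRES and $(g,\nu)=(b,\|b\|)$ for GMRES.

\begin{assumption}\label{ass}
There is $\eps\in[u,1/100]$ such that the following hold at each step $k\le r$.
\begin{itemize}
\item[(A1)] $\|AV_k-VH\|\le\eps\alpha$, $\|g-\beta v_1\|\le\eps\nu$, and all $\|v_j\|\le2$.
\item[(A2)] $V^\T V=I+U+U^\T$, where $\|UH\|\le\eps\alpha$ and $\|\beta Ue_1\|\le\eps\nu$.
\item[(A3)] If $\smin(H)>\eps\alpha$, the computed minimizer and the computed minimum of
$\|t-Hy\|$ are each exact for some data $t+\Delta t$, $H+\Delta H$ with
$\|\Delta t\|\le\eps\|t\|$ and $\|\Delta H\|\le\eps\alpha$.
\item[(A4)] Products $V_kz$, $V^\T b$ and $Ax$ are computed with errors at most $\eps\|z\|$,
$\eps\|b\|$ and $\eps\alpha\|x\|$, respectively.
\end{itemize}
\end{assumption}

Note that $U$ itself need not be small. Appendix \ref{mgs} shows that if
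$\|\fl(Av)-Av\|\le\eps_0\alpha\|v\|$ for all $v$, then MGS with Givens rotations satisfies
Assumption \ref{ass} with
\begin{equation}\label{epsval}
 \eps=C_0(\sqrt r\,\eps_0+nru),
\end{equation}
provided this number is at most $1/100$. Here $C_0$ is an absolute constant, and $r$ may be
replaced by $n$ if it is unknown. For an explicitly stored matrix,
$\eps_0\lesssim n\sqrt r\,u$. The stored matrix need not be exactly singular or exactly EP,
since its distance from $A$ can be included in $\eps_0$. In Algorithm 1 we always take
\[
 50\,\eps\alpha\|b\|\le\tau\le100\,\eps\alpha\|b\| .
\]

\section{Stability theory of GMRES for nonsingular and singular systems}\label{review}

For numerically nonsingular $A$, GMRES is backward stable with Householder
orthogonalization \cite{DGRS} and with MGS \cite{PRS}. The latter result rests on the
principle that the MGS basis loses its orthogonality only when the residual is already
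small \cite{GRS,PRS}. We borrow this principle and apply it to the distance of the basis
from $\ran(A)$.

For singular $A$, the conditioning of the Hessenberg matrices of exact arithmetic was
analyzed in \cite{BW} and by Morikuni and Rozlo\v{z}n\'{\i}k \cite{MR}, which is the work
closest to ours. The convergence theorems in \cite{CLR,DFW,SH} also assume exact
arithmetic. In \cite{SHL}, rounding errors are considered only in the entries of $H$, and in
\cite{LHMY}, in the normal equations of the small triangular system. We know of no earlier
bound on the error of a computed GMRES or RRGMRES iterate for an inconsistent singular
system which accounts for all rounding errors.

The experiments, on the other hand, show a clear pattern. For one problem in \cite{LHMY},
right preconditioned GMRES reduces $\|A^\T(b-Ax)\|/\|A^\T b\|$ to about $10^{-8}$ in double
precision and $10^{-16}$ in quadruple precision, that is, by half of the digits. For the
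matrix lp\_dfl001 in \cite{SH}, the smallest values with NR-SSOR are $1.97\times10^{-11}$
for GMRES and $1.91\times10^{-15}$ for RRGMRES.

The yardstick for accuracy is Wedin's theory \cite{Wed}. If $A$ and $b$ undergo
perturbations of relative size $\eps\ll1/\kappa$ which preserve the rank, the new
minimum-norm solution $x$ satisfies
\begin{equation}\label{wedin}
 \|A(x-x_*)\|+\sigma\|x-x_*\|\lesssim\eps(\alpha\|x_*\|+\kappa\|r_*\|).
\end{equation}
The last term is attained within the symmetric matrices: take
$A={\rm diag}(1,\sigma,0)$ and $b=e_3$, and rotate the last two eigenvectors by the angle
$\eps\kappa$. Hence, an error bound of order $\eps\kappa\|b\|$ has the optimal dependence on
$\eps$ and $\kappa$. For matrices of full column rank with a good preconditioner, Epperly,
Meier and Nakatsukasa \cite{EMN} obtained backward stable iterative solvers by refinement.
Section \ref{refine} pursues the same goal without these two hypotheses.

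\section{RRGMRES for range-symmetric systems in finite precision arithmetic}\label{rr}

Assumption \ref{ass} and all our conclusions are homogeneous in $A$ and in $b$. Therefore,
in the proofs of this section we take $\alpha=\|b\|=1$, so that $\kappa=1/\sigma\ge1$.

\subsection{The Hessenberg least squares problem}

By (A2), $\|Vv\|^2=\|v\|^2+2v^\T Uv$. Hence,
\begin{equation}\label{Vnorm}
 \|v\|-2\|Uv\|\le\|Vv\|\le\|v\|+\|Uv\| .
\end{equation}
Taking $v=\beta e_1$ and $v=Hz$, and using (A1), we obtain
\begin{equation}\label{AVz}
 \beta\le1+3\eps,\qquad \|AV_kz\|\le\|Hz\|+2\eps\|z\| .
\end{equation}

Suppose that $\smin(H)\ge s>0$. We define, in exact arithmetic,
\[
 \Pi=HH^\dagger,\qquad y=H^\dagger\beta e_1,\qquad \beta e_1-Hy=\rho w,\qquad N=(I-P)V,
\]
where $\rho\ge0$ and $w$ is a unit vector spanning $\nul(H^\T)$. Then $I=\Pi+ww^\T$ and
$\rho=\beta w^\T e_1$. For $k=0$, this means $\Pi=0$, $w=1$ and $\rho=\beta$.

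The matrix $N$ is the part of the basis outside $\ran(A)$. By (A1), $\|NH\|\le\eps$. For
RRGMRES we also have $\|\beta Ne_1\|\le\eps$, because $Ab\in\ran(A)$. Thus, $N$ satisfies the
same inequalities as $U$ in (A2), and
\begin{equation}\label{defect}
 \|M\Pi\|\le\eps/s,\qquad \rho\|Mw\|\le\eps(1+\|y\|)\qquad\mbox{for }M=U\mbox{ and }M=N .
\end{equation}
For GMRES, (\ref{defect}) holds except for the bound on $\rho\|Nw\|$.

In words, both defects of the basis can be large only in the direction $w$, and only if
$\rho$ is small. The following lemma will show that the coefficient vectors which we need
are almost orthogonal to $w$ in just that situation.

\begin{lemma}\label{hess}
Let $H\in\real^{(k+1)\times k}$ be an upper Hessenberg matrix with $\smin(H)\ge s>0$. Let
$J=[I_k,0]^\T\in\real^{(k+1)\times k}$ and $T=JH^\dagger$. Then
\[
 |w^\T T^je_1|\le(k/s)^j\,|w^\T e_1|\qquad(j\ge1).
\]
\end{lemma}

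\begin{proof}
The matrix $[e_1,H-\lambda J]$ is upper triangular, and its diagonal does not depend on
$\lambda$. Since $TH=J$, for small $|\lambda|$ we have
\[
 [e_1,H-\lambda J]=(I-\lambda T)\,[(I-\lambda T)^{-1}e_1,H].
\]
Furthermore, $\det[v,H]=(w^\T v)\det[w,H]$ for all $v$, and $\det[w,H]\ne0$. Taking
determinants and comparing with $\lambda=0$ gives
\[
 \sum_{j\ge0}\lambda^j\,w^\T T^je_1=\frac{w^\T e_1}{\det(I-\lambda T)} .
\]
As $T$ is singular and $\|T\|\le1/s$, we have
$\det(I-\lambda T)=\prod_{i=1}^k(1-\lambda\mu_i)$ with $|\mu_i|\le1/s$. The coefficient of
$\lambda^j$ in its reciprocal is a sum of at most $k^j$ monomials of degree $j$ in the
$\mu_i$.
\end{proof}

The $\mu_i$ are the reciprocals of the harmonic Ritz values \cite{GR}. We also need a
standard perturbation bound.

\begin{lemma}\label{lspert}
Let $\smin(H)\ge s\ge2\eps$. Let $z$ minimize $\|t-Hz\|$, with minimum $\phi$. Let $\tilde z$
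and $\tilde\phi$ be the same quantities for data perturbed as in {\rm(A3)}. Then
\[
 \|H(\tilde z-z)\|\le2\eps(\|t\|+\|z\|+2\phi/s),\qquad
 |\tilde\phi-\phi|\le\eps(\|t\|+\|z\|+\|\tilde z-z\|).
\]
In particular, $\|H(\tilde z-z)\|\le8\eps\|t\|/s$ if $s\le1$.
\end{lemma}

\begin{proof}
Let $\tilde H=H+\Delta H$ and $d=t-Hz$. Then $\|\tilde Hv\|\ge\|Hv\|/2$ for all $v$, and
$\tilde H(\tilde z-z)=\tilde H\tilde H^\dagger(d+\Delta t-\Delta Hz)$. Since $H^\T d=0$, the
vector $\tilde H\tilde H^\dagger d=(\tilde H^\dagger)^\T\Delta H^\T d$ has norm at most
$2\eps\phi/s$. This proves the first bound. For the second, insert each minimizer into the
other problem.
\end{proof}

\subsection{Distance of the basis from the range}

We call step $k$ {\em regular} if $\|PV_kz\|\ge\frac34\|z\|$ for all $z\in\real^k$. Step $0$
is regular. A regular step has $k\le r$, because $PV_k$ has $k$ independent columns in
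$\ran(A)$.

\begin{lemma}\label{regular}
Let $A$ be EP, $\eps\kappa\le1/100$, and let step $k$ of Algorithm 1 be regular. Then
$\smin(H)\ge\sigma/2$, and with $\chi=3\eps(1+\kappa\rho)$,
\begin{equation}\label{regbd}
 \eps(1+\|y\|)\le\chi,\qquad \|A(b-V_ky)\|\le\rho+2\chi,\qquad|\hat\rho_k-\rho|\le\chi .
\end{equation}
If $\hat\rho_k>50\eps$, then $\rho\ge30\eps$ and step $k+1$ is regular.
\end{lemma}

\begin{proof}
By (\ref{ep}) and (\ref{AVz}), $\|Hz\|\ge(\frac34\sigma-2\eps)\|z\|\ge\frac12\sigma\|z\|$.
Hence, (\ref{defect}) holds with $1/s=2\kappa$. Next,
\[
 A(b-V_ky)=(Ab-\beta v_1)+\rho Vw+(VH-AV_k)y .
\]
By (A1), (\ref{Vnorm}) and (\ref{defect}), the norm of this vector is at most
$\rho+2\eps(1+\|y\|)$. Therefore, by (\ref{ep}),
\[
 \tfrac34\|y\|\le\|PV_ky\|\le1+\kappa\rho+0.02(1+\|y\|),
\]
so that $\|y\|\le1.4(1+\kappa\rho)$. This proves the first two bounds in (\ref{regbd}). By
Lemma \ref{lspert}, a perturbed minimizer $\tilde y$ satisfies
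\[
 \|\tilde y-y\|\le4\eps\kappa(\beta+\|y\|+4\kappa\rho)\le0.22(1+\kappa\rho).
\]
Thus, $|\hat\rho_k-\rho|\le\eps\{1.03+1.62(1+\kappa\rho)\}\le\chi$.

Now let $\hat\rho_k>50\eps$. Since $\chi\le3\eps+0.03\rho$, we have $\rho\ge30\eps$. Then
(\ref{defect}) gives $\|M\|\le2\eps\kappa+\chi/\rho\le0.15$ for $M=U,N$. Consequently, for all
$v\in\real^{k+1}$,
\[
 \|PVv\|^2=\|Vv\|^2-\|Nv\|^2\ge(1-0.3-0.15^2)\|v\|^2\ge\tfrac9{16}\|v\|^2 .\qedhere
\]
\end{proof}

\subsection{Accuracy of the computed solution}

At the final step, $v_{k+1}$ may be far from $\ran(A)$ and far from orthogonal to the other
basis vectors. The vector $V^\T b$ may then be contaminated by $r_*$ in its leading digits.
Nevertheless, the following theorem holds.

\begin{theorem}\label{main}
Let $A$ be EP and $b\ne0$. Let Assumption \ref{ass} hold with $\eps\kappa\le1/100$. Then
Algorithm 1 stops at a step $k_*\le r$, and $\smin(H_{k+1,k})\ge\sigma/2$ for
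$1\le k\le k_*$. For every $k\le k_*$, with $\xi=\eps+\hat\rho_k/(\alpha\|b\|)$,
\begin{align}
 \|A(\hat x_k-x_*)\|&\lesssim(k+1)\kappa\xi\|b\|,&
 \sigma\|\hat x_k-x_*\|&\lesssim(k+1)^2\kappa\xi\|b\|,\label{xbd}\\
 \|A(b-\hat p_k)\|&\lesssim\xi\alpha\|b\|,&
 \|\hat p_k-Pb\|&\lesssim(k+1)\kappa\xi\|b\|.\label{pbd}
\end{align}
At $k=k_*$, we have $\xi\le101\eps$.
\end{theorem}

\begin{proof}
By Lemma \ref{regular} and induction, every step which is performed is regular. Hence,
$k_*\le r$ and $\smin(H)\ge\sigma/2$. Fix $k\le k_*$, and let $\Xi=(k+1)\kappa\xi$ and
$p=V_ky$. From (\ref{regbd}), $\rho+\chi\lesssim\xi$. Thus, by (\ref{Vnorm}), (\ref{defect})
and (\ref{regbd}),
\begin{equation}\label{small}
 \rho,\quad\eps\|y\|,\quad\rho\|Vw\|,\quad\rho\|Nw\|,\quad\|A(b-p)\|
 \quad\mbox{are all}\ \lesssim\xi ,
\end{equation}
while $\|U\Pi\|,\|N\Pi\|\le2\eps\kappa$.

First, we show that $\ran(V_k)$ contains an accurate solution. Let $z'=H^\dagger Jy$, so
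that $\|Hz'\|\le\|y\|$ and $\eps\|z'\|\lesssim\kappa\xi$. Since $Jy=\beta Te_1$ and
$Jz'=\beta T^2e_1$, Lemma \ref{hess} gives
\begin{equation}\label{cancel}
 |w^\T Jy|\le2k\kappa\rho,\qquad|w^\T Jz'|\le(2k\kappa)^2\rho .
\end{equation}
Multiply $Jy=Hz'+(w^\T Jy)w$ by $V$. By (A1), (\ref{small}) and (\ref{cancel}),
\[
 \|p-AV_kz'\|\le\eps\|z'\|+2k\kappa\rho\|Vw\|\lesssim\Xi .
\]
Also, $\|P(b-p)\|\lesssim\kappa\xi$ by (\ref{ep}). As $AV_kz'\in\ran(A)$, it follows that
\begin{equation}\label{zprime}
 \|AV_kz'-Pb\|\lesssim\Xi,\qquad\|p-Pb\|\lesssim\Xi .
\end{equation}
Similarly, $(I-P)V_kz'=N\Pi Jz'+(w^\T Jz')Nw$ has norm $\lesssim(k+1)^2\kappa^2\xi$. Together
with (\ref{ep}) and (\ref{zprime}), this gives
\begin{equation}\label{zprime2}
 \sigma\|V_kz'-x_*\|\lesssim(k+1)\Xi .
\end{equation}

Next, we show that RRGMRES finds this solution. Let $z=H^\dagger V^\T b$. By (A1) and
(\ref{zprime}), $b=VHz'+d+r_*$ with $\|d\|\lesssim\Xi$. Since $V^\T r_*=N^\T r_*$,
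\[
 H(z-z')=\Pi V^\T b-Hz'=\Pi(U+U^\T)\Pi Hz'+(V\Pi)^\T d+(N\Pi)^\T r_* .
\]
Here, $U$ and $N$ occur only through $U\Pi$ and $N\Pi$. As $\|V\Pi\|\le1+2\eps\kappa$ by
(\ref{Vnorm}),
\[
 \|H(z-z')\|\le4\eps\kappa\|y\|+2\|d\|+2\eps\kappa\lesssim\Xi .
\]

Finally, we include the remaining rounding errors. The computed $V^\T b$ has error at most
$\eps$ and norm $\lesssim\sqrt{k+1}$. By Lemma \ref{lspert},
$\|H(\hat z-z)\|\lesssim\sqrt{k+1}\,\eps\kappa$. Hence, $\|H(\hat z-z')\|\lesssim\Xi$ and
$\sigma\|\hat z-z'\|\lesssim\Xi$. By (\ref{AVz}) and $\|V_k\|\le2\sqrt k$,
\[
 \|AV_k(\hat z-z')\|\lesssim\Xi,\qquad\sigma\|V_k(\hat z-z')\|\lesssim\sqrt k\,\Xi .
\]
The error in forming $V_k\hat z$ is at most $\eps\|\hat z\|\lesssim\Xi$. Now (\ref{xbd})
follows from (\ref{zprime}) and (\ref{zprime2}).

In the same way, $\|H(\hat y-y)\|\le2\eps(\beta+\|y\|+4\kappa\rho)\lesssim\xi$. Thus,
$\|AV_k(\hat y-y)\|\lesssim\xi$, $\|V_k(\hat y-y)\|\lesssim\Xi$ and $\eps\|\hat y\|\lesssim\xi$.
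Then (\ref{pbd}) follows from (\ref{small}) and (\ref{zprime}).
\end{proof}

\subsection{Number of iterations}

The speed of convergence is governed by the nonsingular restriction $A_{11}$ of $A$ to
$\ran(A)$. The following theorem is proved in Appendix \ref{rate}.

\begin{theorem}\label{steps}
Under the hypotheses of Theorem \ref{main}, for $k<k_*$,
\[
 \hat\rho_k\le2\alpha\|b\|\min_{\phi}\max_{\|E\|\le2\eps\alpha}\|\phi(A_{11}+E)\| ,
\]
where $\phi$ ranges over the real polynomials of degree at most $k$ with $\phi(0)=1$, and
$E$ over the linear maps of $\ran(A)$ into itself. In particular,
$k_*\lesssim\kappa\ln(1/\eps)$ if $A$ is symmetric, and $k_*\lesssim\sqrt\kappa\ln(1/\eps)$ if
$A$ is symmetric positive semidefinite.
\end{theorem}

\section{NR-SSOR right preconditioned RRGMRES}\label{nrssor}

Let $A=[a_1,\ldots,a_n]\in\real^{m\times n}$ have no zero columns, and let $0<\omega<2$. The
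NR-SSOR preconditioner $B$ with $\ell$ inner iterations \cite{MH,SH} computes $z=Bc$ as
follows.

\medskip\noindent
{\bf Algorithm 2: NR-SSOR}\\[1mm]
$z=0$, \ $q=c$\\
Repeat $\ell$ times, for $j=1,\ldots,n,n,\ldots,1$:\\
\hspace*{6mm}$d=\omega(q,a_j)/\|a_j\|^2$, \ $z_j:=z_j+d$, \ $q:=q-da_j$
\medskip

Let $\Omega_j=I-\omega a_ja_j^\T/\|a_j\|^2$ and $G=\Omega_n\cdots\Omega_1$. Each update
multiplies $q=c-Az$ by $\Omega_j$, so that $AB=I-(G^\T G)^\ell$. Furthermore,
\[
 \|\Omega_jv\|^2=\|v\|^2-\omega(2-\omega)(v,a_j)^2/\|a_j\|^2 .
\]
Hence, $\|Gv\|\le\|v\|$, with equality only if $A^\T v=0$, in which case $Gv=G^\T v=v$.
Therefore, $AB$ is symmetric positive semidefinite, $\|AB\|\le1$ and $\ran(AB)=\ran(A)$. Its
smallest nonzero eigenvalue is $1/\kappa_B$, where $\kappa_B=1/(1-\|GP\|^{2\ell})$.

\begin{lemma}\label{ssorerr}
Let $\eps_1=n\ell(m+n+\ell)u$ be below a suitable absolute constant, and let $\hat z$ be
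computed by Algorithm 2. Then both $A\hat z$ and $\fl(A\hat z)$ equal $ABc+O(\eps_1\|c\|)$.
\end{lemma}

\begin{proof}
In one update, $\hat da_j$ differs by $O(mu\|\hat q\|)$ from its exact value for the current
$\hat q$. The new $\hat q$ is therefore
\[
 \hat q-\hat da_j+O(u\|\hat q\|)=\Omega_j\hat q+O(mu\|\hat q\|).
\]
Since $\|\Omega_j\|\le1$, we have $\|\hat q\|\lesssim\|c\|$ throughout, and the final $\hat q$
is $c-ABc+O(n\ell mu\|c\|)$. Summing over the $2n\ell$ updates,
\[
 \sum\hat da_j=ABc+O(n\ell mu\|c\|),\qquad \Sigma:=\sum|\hat d|\,\|a_j\|\lesssim n\ell\|c\| .
\]
Each $\hat z_j$ is a computed sum of $2\ell$ increments. Thus,
$A\hat z=\sum\hat da_j+O(\ell u\Sigma)$ and $\fl(A\hat z)=A\hat z+O(nu\Sigma)$.
\end{proof}

No condition number enters Lemma \ref{ssorerr}. Hence, Assumption \ref{ass} holds for the
matrix $AB$ with $\alpha=1$ and $\eps$ an absolute multiple of $\sqrt r\,\eps_1$.

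\begin{theorem}\label{ssor}
Let $A\in\real^{m\times n}$ have rank $r$ and no zero columns, and let $0<\omega<2$. Assume
$\eps\kappa_B\le1/100$ for the above $\eps$. Then, for any $b\in\real^m$, Algorithm 1 applied
to $ABz=b$ stops at a step $k_*\le r$ with $k_*\lesssim\sqrt{\kappa_B}\ln(1/\eps)$. If $\hat z$
is its solution and $\hat x=\fl(B\hat z)$, then
\[
 \|A(\hat x-x_*)\|\lesssim(k_*+1)^2\eps\kappa_B\|b\| .
\]
Neither $\eps$ nor $\kappa_B$ changes when the columns of $A$ are scaled.
\end{theorem}

\begin{proof}
Apply Theorems \ref{main} and \ref{steps} to $AB$. They bound $k_*$ and give
$\|AB\hat z-Pb\|\lesssim(k_*+1)\eps\kappa_B\|b\|$ and $\|\hat z\|\lesssim(k_*+1)^2\kappa_B\|b\|$.
By Lemma \ref{ssorerr}, $\|A\hat x-AB\hat z\|\lesssim\eps\|\hat z\|$. Finally, scaling the
columns changes neither $\Omega_j$ nor $P$.
\end{proof}

\section{RRGMRES with refinement for arbitrary singular systems and rectangular
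least squares problems}\label{refine}

Theorem \ref{main} is weaker than (\ref{wedin}) when both $\|r_*\|$ and $\sigma\|x_*\|$ are
much smaller than $\|b\|$. Also, $\kappa_B$ in Theorem \ref{ssor} can be of order $\kappa^2$.
We now remove both limitations.

\subsection{The method}

Let $A\in\real^{m\times n}$ be any matrix of rank $r\ge1$, and let $Q=A^\dagger A$. The matrix
\[
 {\cal A}=\begin{bmatrix}0&A\\A^\T&0\end{bmatrix}
\]
is symmetric, has rank $2r$, and has the same $\alpha$ and $\sigma$ as $A$. The projector
onto its range is ${\rm diag}(P,Q)$, and ${\cal A}^\dagger(c;0)=(0;A^\dagger c)$.

Apply Algorithm 1 to ${\cal A}$ and $(c;0)$. Let $\sS(c)$ be the lower block of $\hat x$, and
$\sP(c)$ the upper block of $\hat p$. Let $\sQ(x)$ be the lower block of $\hat p$ for the
right-hand side $(0;x)$. If $A$ is EP, we may instead take $\sS(c)=\hat x$ and
$\sQ(x)=\hat p$ from runs with $A$, and $\sP(c)=\hat p$ from a run with $A^\T$.

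\medskip\noindent
{\bf Algorithm 3: RRGMRES with refinement}\\[1mm]
$x=0$, \ $s=0$\\
Repeat $L$ times: \ $c=b-Ax$, \ $x:=\sQ(x+\sS(c))$\\
Repeat $L$ times: \ $c=b-s-Ax$, \ $x:=x+\sS(c)$, \ $s:=s+(c-\sP(c))$
\medskip

All operations use the working precision. In the first loop, $\sQ$ removes the error in
$\nul(A)$, which the residual cannot detect. The second loop carries an approximation $s$ of
$r_*$, an idea from Bj\"orck's refinement of least squares solutions \cite{Bj2}.

\subsection{Backward stability}

\begin{theorem}\label{backward}
There is an absolute constant $C\ge100$ with the following property. Let
$A\in\real^{m\times n}$ have rank $r\ge1$, and let $b\in\real^m$. Suppose that
Assumption \ref{ass} holds, with the same $\eps$ and $\alpha$, for all runs of Algorithm 1 and
all products $Ax$ in Algorithm 3. Let $K\le2r$ bound the number of steps of each run, and
let $\eta=(K+1)^2\eps$. If
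\begin{equation}\label{Lcond}
 CL^2\eta\kappa\le1,\qquad(C\eta\kappa)^L\le\eta ,\qquad L\ge1,
\end{equation}
then the output $\hat x$ is an exact solution of $\min_x\|(b+\Delta b)-(A+\Delta A)x\|$, where
\begin{equation}\label{bwd}
 \rank(A+\Delta A)=r,\qquad\|\Delta A\|\lesssim L^2\eta\alpha,\qquad
 \|\Delta b\|\lesssim L^2\eta\|b\| .
\end{equation}
Furthermore,
\begin{equation}\label{fwd}
 \|A(\hat x-x_*)\|+\sigma\|\hat x-x_*\|\lesssim L^2\eta(\alpha\|x_*\|+\kappa\|r_*\|).
\end{equation}
Bound (\ref{fwd}) holds already after the first loop, without the factor $L^2$.
\end{theorem}

For example, $L=\lceil\ln(1/\eps)\rceil$ satisfies (\ref{Lcond}) if $\eta\kappa\ln^2(1/\eps)$ is
small enough, and $L=3$ does if $\kappa\le\eta^{-1/2}$ and $\eta$ is small enough. For EP
matrices, the first loop does not use $A^\T$.

\begin{proof}
Let $\alpha=1$ and $\theta=\eta\kappa$. Choosing $C$ large makes $L^2\theta$ as small as we
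need. By Theorem \ref{main},
\begin{align}
 \|A\sS(c)-Pc\|&\lesssim\theta\|c\|,&\sigma\|\sS(c)-A^\dagger c\|&\lesssim\theta\|c\|,\label{S}\\
 \|A(x-\sQ(x))\|&\lesssim\eta\|x\|,&\|\sQ(x)-Qx\|&\lesssim\theta\|x\|,\label{Q}\\
 \|A^\T(c-\sP(c))\|&\lesssim\eta\|c\|,&\|\sP(c)-Pc\|&\lesssim\theta\|c\|.\label{P}
\end{align}
In particular, $\|\sS(c)\|\lesssim\kappa\|c\|$. Let
\[
 W=\eta\|x_*\|+\theta\|r_*\|,\qquad\Lambda=\eta\|x_*\|+\|r_*\| .
\]
Then $\eta\|b\|\le W$ and $\theta\Lambda\le W\le\Lambda\le2\|b\|$.

{\em First loop.} Let $x_j$ be the iterates and
$E_j=\|A(x_j-x_*)\|+\sigma\|(I-Q)x_j\|$. Then $\sigma\|x_j-x_*\|\le E_j$, so that
$\eta\|x_j\|\le W+\theta E_j$. Write the computed residual as $c_j=b-Ax_j+f_j$, and let
$x^+=\fl(x_j+\sS(c_j))$. We have
\[
 \|f_j\|\lesssim\eta(\|b\|+\|x_j\|),\quad\|c_j\|\le\|r_*\|+E_j+\|f_j\|,\quad
 \eta\|x^+\|\lesssim\eta\|x_j\|+\theta\|c_j\| .
\]
Hence, $\|f_j\|$, $\theta\|c_j\|$ and $\eta\|x^+\|$ are all $\lesssim W+\theta E_j$. Since
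\[
 A(x^+-x_*)=(A\sS(c_j)-Pc_j)+Pf_j+O(u\|x^+\|),
\]
(\ref{S}) and (\ref{Q}) give $E_{j+1}\lesssim W+\theta E_j$. By $E_0\le\|b\|$ and
(\ref{Lcond}), we obtain $E_L\lesssim W$. This is the last assertion of the theorem.

{\em Second loop.} Number the iterates $x_j,s_j$ of this loop from $0$ to $L$, and let
\[
 g_j=b-s_j-Ax_j,\qquad G_j=\|g_j\|,\qquad Y_j=\eta(\|b\|+\|s_j\|+\|x_j\|).
\]
By the first part, $G_0\lesssim\Lambda$ and $Y_0\lesssim W$. The computed residual is
$c_j=g_j+O(Y_j)$, and the two updates commit rounding errors $O(Y_j+\theta\|c_j\|)$. Up to
these errors, $g_{j+1}$ equals $(g_j-c_j)+(\sP(c_j)-A\sS(c_j))$. Thus, by (\ref{S}) and
(\ref{P}), there is an absolute constant $C_1\ge1$ such that
\begin{equation}\label{rec}
 G_{j+1}\le C_1(\theta G_j+Y_j),\qquad|Y_{j+1}-Y_j|\le C_1\theta(G_j+Y_j).
\end{equation}
It follows that $\max\{Y_j,G_j/(2C_1)\}$ grows by a factor of at most $1+3C_1^2\theta$ per
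step. Hence, $G_j,Y_j,\|c_j\|\lesssim\Lambda$ throughout. Consequently,
$\|s_j\|\lesssim L\Lambda$, and $Y_j\lesssim LW$ by (\ref{rec}). By (\ref{P}), one update
changes $A^\T s_j$ by $O(\eta\|c_j\|+u\|s_j\|)$. By (\ref{S}), it changes $\sigma(I-Q)x_j$ by
$O(\theta\|c_j\|+Y_j)$. Summing, and noting that $\hat x=x_L$, we obtain
\begin{equation}\label{sL}
 \|A^\T s_L\|\lesssim L^2\eta\Lambda,\qquad\sigma\|(I-Q)\hat x\|\lesssim L^2W .
\end{equation}

Next, let $D_j=\max\{0,G_j-4C_1Y_j\}$. Insert $G_j\le D_j+4C_1Y_j$ into (\ref{rec}). The second
inequality gives $Y_j\le2Y_{j+1}+2C_1\theta D_j$, and then the first gives
\[
 G_{j+1}\le C_1\theta D_j+2C_1Y_j\le5C_1^2\theta D_j+4C_1Y_{j+1} .
\]
That is, $D_{j+1}\le5C_1^2\theta D_j$. By (\ref{Lcond}), $G_L\lesssim Y_L+\eta\Lambda$. Therefore,
\begin{equation}\label{gL}
 G_L\lesssim LW,\qquad G_L\lesssim L\eta(\|b\|+\|\hat x\|).
\end{equation}
Now $A(x_*-\hat x)=Ps_L+Pg_L$, and $\|Ps_L\|\le\kappa\|A^\T s_L\|\lesssim L^2W$. Together with
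(\ref{sL}) and (\ref{gL}), this proves (\ref{fwd}).

{\em The perturbation.} We claim that, for some $\delta\lesssim L^2\eta$,
\begin{equation}\label{cert}
 b=A\hat x+s+g,\quad g\in\ran(A),\quad\|A^\T s\|\le\delta\|s\|,\quad
 \|g\|\le\delta(\|b\|+\|\hat x\|).
\end{equation}
If $\|r_*\|\ge\eta\|x_*\|$, take $s=r_*+Ps_L$ and $g=Pg_L$. Then $\Lambda\le2\|s\|$, and
(\ref{cert}) follows from (\ref{sL}) and (\ref{gL}). Otherwise, $W\le2\eta\|x_*\|$, so that
(\ref{fwd}) gives $\|\hat x\|\ge\|x_*\|/2$ and $\|A(x_*-\hat x)\|\lesssim L^2\eta\|\hat x\|$.
Then take $s=r_*$ and $g=A(x_*-\hat x)$.

Split $g=g'+g''$ into multiples of $g$ with $\|g'\|\le\delta\|b\|$ and
$\|g''\|\le\delta\|\hat x\|$. Using the projection of Stewart \cite{St}, define
\[
 \Delta b=-g',\qquad A+\Delta A=(I-ss^\dagger)(A+g''\hat x^\dagger),
\]
where $v^\dagger=v^\T/\|v\|^2$ and $0^\dagger=0$. By (\ref{cert}), $\|\Delta A\|\le3\delta$. The
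residual of $\hat x$ in the perturbed problem is a multiple of $s$, and
$(A+\Delta A)^\T s=0$. Thus, $\hat x$ is a least squares solution of that problem. The rank
of $A+\Delta A$ is at most $r$ since $g''\in\ran(A)$, and at least $r$ since $3\delta<\sigma$.
\end{proof}

\section{Comparison with GMRES}\label{gmres}

GMRES starts the Arnoldi process with $b$ instead of $Ab$, and forms $\hat x_k=V_k\hat y$,
where $\hat y$ minimizes $\|\beta e_1-Hy\|$. We set $\hat x_0=0$.

\subsection{Upper bound}

\begin{theorem}\label{gmup}
Let $A$ be EP, and let GMRES satisfy Assumption \ref{ass} with $\eps\kappa\le1/100$. Then, for
some $k\le r$,
\[
 \|A(\hat x_k-x_*)\|\lesssim\eps\kappa\|b\|+\sqrt{\eps\kappa\,\|b\|\,\|r_*\|} .
\]
\end{theorem}

\begin{proof}
Let $\alpha=\|b\|=1$, $\gamma=\min\{1/10,(\eps\kappa/\|r_*\|)^{1/2}\}$ and
$\mu=\eps\kappa/\gamma\le1/10$. It suffices to prove the bound $O(\mu+\gamma\|r_*\|)$. Let $k$
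be the largest index with $\|PV_kz\|\ge\gamma\|z\|$ for all $z$. Then $k\le r$. By (\ref{ep})
and (\ref{AVz}), $\smin(H)\ge s:=\sigma\gamma/2$, and $\eps/s=2\mu$. Hence, (\ref{defect}) gives
\[
 \|U\Pi\|,\ \|N\Pi\|\le2\mu,\qquad\rho\|Uw\|\le\eps(1+\|y\|)\lesssim\mu .
\]
Let $d=\rho Vw$ and $e=Pd$. By (A1), $d=b-AV_ky+O(\mu)$. By Lemma \ref{lspert}, (\ref{AVz})
and (A4), $A\hat x_k=AV_ky+O(\mu)$. Thus, $A(x_*-\hat x_k)=e+O(\mu)$, and it remains to bound
$\|e\|$.

From (\ref{Vnorm}), $\|d\|\lesssim1$ and $\rho\le\|r_*\|+\|e\|+O(\mu)$. The vector
\[
 \Pi V^\T e=\rho\,\Pi(U+U^\T)w-(N\Pi)^\T d
\]
has norm at most $C_2\mu$, with $C_2$ absolute. Assume $\|e\|>4C_2\mu$, since otherwise we
are done. As $k$ is maximal, there is a unit vector $v=\Pi v+\zeta w$ such that
$PVv=PV\Pi v+(\zeta/\rho)e$ has norm less than $\gamma$. Here,
\[
 \|PV\Pi v\|^2\ge(1-4\mu-4\mu^2)\|\Pi v\|^2\ge\tfrac14\|\Pi v\|^2,
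\]
and so $|e^\T PV\Pi v|\le C_2\mu\|\Pi v\|\le\frac12\|e\|\,\|PV\Pi v\|$. Therefore,
\[
 \tfrac14\|\Pi v\|^2+\zeta^2\|e\|^2/\rho^2\le2\gamma^2 .
\]
This gives $\zeta^2\ge1-8\gamma^2\ge1/2$ and $\|e\|\le2\gamma\rho$. With the bound on $\rho$, we
obtain $\|e\|\lesssim\gamma\|r_*\|+\mu$.
\end{proof}

\subsection{Lower bound}

Let $\alpha=\|A\|$ and $\delta=\eps\alpha$. Consider a run of GMRES in which each product $Av$
returns $(A+\delta I)v$, forming $V_ky$ commits an error of norm $\eps\|y\|$, and all other
operations are exact. This run satisfies Assumption \ref{ass}. Let
\[
 f_k=\min\{\|\phi(A)Pb\|:\deg\phi\le k,\ \phi(0)=1\},
\]
which is $\|A(x_k-x_*)\|$ for GMRES without errors. Let $\alpha_0\le\alpha$ be the norm of $A$
restricted to ${\cal K}_n(A,Pb)$.

\begin{theorem}\label{gmlow}
Let $A$ be EP, $r_*\ne0$, $\eps\kappa\le1/100$, and
$\lambda=\|r_*\|\sqrt{\delta/(\alpha_0+\delta)}$. For a suitable direction of the error in
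$V_ky$, every iterate of the above run with $k\ge1$ satisfies
\[
 \|A(\hat x_k-x_*)\|\ge\tfrac13\min\bigl\{\|r_*\|,\ \max\{f_k,\lambda^2/f_{k-1}\}\bigr\},
\]
where $\lambda^2/0=\infty$. In particular, the error is at least
$\lambda/3\ge\sqrt\eps\,\|r_*\|/4$ at all steps but at most one.
\end{theorem}

\begin{proof}
The vector $x=V_ky$ is the exact GMRES iterate for $\tilde A=A+\delta I$, and $\|x\|=\|y\|$.
Take the error in $V_ky$ along a dominant right singular vector of $A$, with its sign
chosen so that ${\cal E}=\|A(\hat x_k-x_*)\|$ satisfies
${\cal E}^2\ge\|A(x-x_*)\|^2+\delta^2\|x\|^2$. Write $\tilde r=b-\tilde Ax=\psi(A)b$ with
$\deg\psi\le k$. Then $(I-P)\tilde r=\psi(0)r_*$, and
\[
 P\tilde r=A(x_*-x)-\delta Px,\qquad(1-\psi(0))r_*=\delta(I-P)x .
\]
If $\psi(0)<1/2$, the second identity gives ${\cal E}\ge\|r_*\|/2$.

Let $\psi(0)\ge1/2$. Then $\|P\tilde r\|=\|\psi(A)Pb\|\ge f_k/2$. Let $\phi$ attain $f_{k-1}$.
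The residual $\tilde r$ is orthogonal to $\tilde A\phi(A)b=\tilde A\phi(A)Pb+\delta r_*$. Hence,
\[
 \delta\psi(0)\|r_*\|^2\le\|P\tilde r\|(\alpha_0+\delta)f_{k-1},
\]
that is, $\|P\tilde r\|\ge\lambda^2/(2f_{k-1})$. Since $\|P\tilde r\|\le\sqrt2\,{\cal E}$, the
bound follows. Finally, $f_k$ is nonincreasing, so that $f_k<\lambda<f_{k-1}$ holds for at most
one $k$.
\end{proof}

At the exceptional step, the error is still at least $\frac13\lambda\sqrt{f_k/f_{k-1}}$. Now
let $S$ be the lower shift matrix of order $p$, let $0<\sigma_0\le1/3$, and take
\[
 A={\rm diag}\bigl(1,\ \sigma_0(2I+S),\ 0\bigr),\qquad b=(0;\,e_1;\,1).
\]
Then $\alpha=\|r_*\|=1$, $\alpha_0\le3\sigma_0\le3\sigma$, and so
$\lambda\ge\frac12\sqrt{\eps\kappa}$. For $k<p$, $f_k$ is the least norm of a coefficient
vector with $\sum_{j\le k}c_j(-2)^j=1$. Thus, $f_k=(\sum_{j\le k}4^j)^{-1/2}$ and
$f_k/f_{k-1}\ge5^{-1/2}$. Choose $p\lesssim\ln(1/\eps)$ with $f_{p-1}\le\lambda$. Then
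{\em every} GMRES iterate has error $\gtrsim\sqrt{\eps\kappa}\,\|b\|$, so that
Theorem \ref{gmup} is sharp when $\|r_*\|$ is comparable to $\|b\|$. With the same errors,
Algorithm 1 attains $O(p\,\eps\kappa\|b\|)$.

The same perturbation shows that RRGMRES needs a stopping rule. If it is continued until
breakdown, it returns $(A+\delta I)^{-1}b$, whose norm is at least $\|r_*\|/\delta$. At that
step, $r_*\in\ran(V_k)$ and $\smin(H)\le\delta$, in contrast to (\ref{exactbd}).

\section{Concluding remarks}\label{concl}

For EP matrices with $\eps\kappa\le1/100$, we proved that (\ref{exactbd}) survives rounding
errors, up to a factor $2$, until RRGMRES has converged, and that a by-product of the Givens
rotations tells when to stop. The error is then of first order in $\eps\kappa$, whereas GMRES
can guarantee only its square root. Under (\ref{Lcond}), refinement gives backward stability
for least squares problems of any shape and rank.

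The following restrictions should be noted. The nonzero singular values must be well above
the error level, and the factors depending on the dimensions are worst-case bounds.
Classical Gram--Schmidt without reorthogonalization is not covered. Theorem \ref{ssor}
asserts neither backward stability nor a minimum-norm solution. In Theorem \ref{backward},
$\hat x$ is close to $x_*$, but need not be the minimum-norm solution of the perturbed
problem. Theorem \ref{gmlow} concerns errors permitted by the model, not those of a
particular machine.

\appendix

\section{Rounding errors of the Arnoldi process}\label{mgs}

We verify (\ref{epsval}). The argument for (A2) is due to Bj\"orck \cite{Bj1}. The Arnoldi
process is MGS applied to $c_1=\fl(g)$ and $c_{j+1}=\fl(Av_j)$, and its triangular factor is
$R=[\beta e_1,H]$. For column $j$, it sets $q_1=c_j$ and computes
\[
 R_{ij}=\fl(v_i^\T q_i),\quad q_{i+1}=\fl(q_i-R_{ij}v_i)\quad(i<j),\qquad
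 R_{jj}=\fl(\|q_j\|),\quad v_j=\fl(q_j/R_{jj}).
\]
Each nonzero $v_i$ has $\|v_i\|^2=1+O(nu)$. Hence, $q_{i+1}$ is the orthogonal projection of
$q_i$ onto $v_i^\perp$, up to $O(nu\|q_i\|)$. Since $nru$ is small,
$\|q_i\|,|R_{ij}|\lesssim\|c_j\|$ and $|v_i^\T q_{i+1}|\lesssim nu\|c_j\|$. Each subtraction, and
the final division, has error $O(u\|c_j\|)$. Therefore,
\[
 q_{i+1}=\sum_{l=i+1}^jR_{lj}v_l+O(ju\|c_j\|)\qquad(0\le i<j).
\]
The case $i=0$ gives (A1), with $\|AV_k-VH\|\lesssim\sqrt k(\eps_0+ku)\alpha$. For $i\ge1$,
multiplication by $v_i^\T$ gives $\sum_{l>i}(v_i^\T v_l)R_{lj}=O(nu\|c_j\|)$. Let $U$ be the
upper triangular part of $V^\T V-I$ with its diagonal halved. Then each entry in column $j$
of $UR$ is $O(nu\|c_j\|)$. This remains true if $v_{k+1}=0$, because the last row of $R$ is
then zero. Taking Frobenius norms gives (A2).

Givens QR is the exact orthogonal reduction of $[H,t]$ after a relative perturbation
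$O(ku)$ of each column \cite[Lemma 19.9, Theorem 19.10]{Hi}. Back substitution is exact
after a relative perturbation $O(ku)$ of each entry of the triangular matrix
\cite[Theorem 8.5]{Hi}. Since $\|H\|_F\lesssim k\alpha$, (A3) follows. Finally, the errors in
$V_kz$ and $V^\T b$ are $O(k^{3/2}u\|z\|)$ and $O(n\sqrt{k+1}\,u\|b\|)$, which gives (A4).

\section{Convergence rate of RRGMRES in finite precision arithmetic}\label{rate}

We prove Theorem \ref{steps}, with $\alpha=\|b\|=1$. We absorb the errors into the matrix, as
in the theory of inexact Krylov methods \cite{SSz}, and then use a contour integral, as in
\cite{NRT}.

Let $Z=PV$ and $Z_k=PV_k$. By (\ref{ep}), $AZ_k-ZH=P(AV_k-VH)$. Since step $k$ is regular,
$E=(ZH-AZ_k)Z_k^\dagger$ maps $\ran(A)$ into itself, $\|E\|\le\frac43\eps$, and
$(A_{11}+E)Z_k=ZH$. As $H$ is Hessenberg, for each admissible $\phi$ there is $z$ such that
\[
 \phi(A_{11}+E)\,\beta Pv_1=Z(\beta e_1-Hz).
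\]
For $k<k_*$, step $k+1$ is regular and $\rho\ge30\eps$. Hence,
$\frac34\rho\le(1+\eps)\|\phi(A_{11}+E)\|$, and $\hat\rho_k\le1.13\rho$ by (\ref{regbd}). This
proves the first assertion.

For $0<\mu<1$, let $\psi_{j,\mu}$ be the Chebyshev polynomial $T_j$ transplanted to $[\mu,1]$
and normalized to be $1$ at $0$. On the filled ellipse
$D_\mu=\{\zeta:|\zeta-\mu|+|\zeta-1|\le1\}$,
\[
 |\psi_{j,\mu}(\zeta)|\le T_j\Bigl(\frac1{1-\mu}\Bigr)\Big/T_j\Bigl(\frac{1+\mu}{1-\mu}\Bigr)
 \le2e^{-j\sqrt\mu/2},
\]
because the values of ${\rm arccosh}$ at the two arguments differ by at least $\sqrt\mu/2$.

Let $A$ be symmetric. Suppose that a contour $\Gamma$ of length $O(1)$ encloses the spectrum
of $A_{11}$ at a distance of at least $\sigma/20$. Since $\|E\|\le\sigma/50$, it also encloses
the spectrum of $A_{11}+E$, whose resolvent is $O(\kappa)$ on $\Gamma$. By Cauchy's formula,
$\|\phi(A_{11}+E)\|\lesssim\kappa\max_\Gamma|\phi|$.

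If $A$ is positive semidefinite, take $\mu=\sigma/2$, $\phi=\psi_{k,\mu}$ and
$\Gamma=\partial D_\mu$, whose distance from $[\mu,1]$ is at least $\mu/2$. This gives
$\hat\rho_k\lesssim\kappa e^{-k/\sqrt{8\kappa}}$.

In general, let $\Gamma$ be the boundary of the two rectangles of points $\zeta=s+{\rm i}t$
with $0.95\sigma\le|s|\le1.05$ and $|t|\le\sigma/20$. For real $c$,
$|\zeta^2-c^2|^2=(s^2-c^2)^2+2t^2(s^2+c^2)+t^4$. From this we obtain, on the rectangles,
\[
 |\zeta^2-\sigma^2|\le s^2-2t^2,\qquad|\zeta^2-4|\le4-s^2+2t^2 .
\]
Thus, $\zeta^2/4\in D_\mu$ for $\mu=\sigma^2/4$. The choice
$\phi(\zeta)=\psi_{\lfloor k/2\rfloor,\mu}(\zeta^2/4)$ gives
$\hat\rho_k\lesssim\kappa e^{-k/(8\kappa)}$.

In both cases, the bound on $k_*$ follows from $\hat\rho_{k_*-1}>50\eps$ and
$\kappa\le1/\eps$.\qed

\end{document}
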